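# Kernel Smoothness Determines the Approximability of Exemplar Selection for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based retrievers for in-context learning choose $r$ examples from a bank so that kernel ridge regression, with regularizer $\beta$, has small error at one query. For general features, the error of greedy selection is known only to be within a factor $O(1/\beta)$ of optimal. We determine what is achievable for the radial kernels used in practice, uniformly over the embedding dimension, the bank and the budget.

For the Laplacian kernel, greedy selection is within an **absolute constant** of the best subset, however small $\beta$ is. For the Matérn kernel of smoothness $\nu$, its ratio is $O(1)$ if $\nu<1$, $O(\log(e/\beta))$ if $\nu=1$, and $O(\beta^{-(1-1/\nu)})$ if $\nu>1$. Unless P = NP, no polynomial-time algorithm improves these bounds by more than a constant factor. For the Gaussian kernel the threshold is $\beta^{-1+o(1)}$.

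Two further results hold for the Laplacian kernel. First, $n^{\varepsilon}$ greedily chosen examples compete with the entire bank of size $n$, up to a vanishing noise term. Second, nearest-neighbor retrieval loses a factor $\Theta(\sqrt{\log r})$ in the worst case, and so does a nearest-neighbor pre-filter of any size.

## 1 Introduction

In-context learning (ICL) adapts a language model by placing a few labeled examples in its prompt. These are usually the nearest neighbors of the query in an embedding space (Liu et al., 2022). Singh et al. (2025) proposed to model the response by a function in a reproducing kernel Hilbert space (RKHS), and to choose the examples that minimize the prediction error at the query. Their greedy retriever, KITE, outperforms nearest neighbors in their experiments. They treat the kernel as a hyperparameter and recommend the Laplacian kernel on empirical grounds.

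Their analysis uses approximate submodularity. This controls the error that the examples *remove*, and says little about the error that *remains* when the optimum is small. It also does not separate one kernel from another. We therefore ask:

*For a given kernel, how close to the smallest possible prediction error can an efficient retriever get, in arbitrary dimension?*

We answer this question up to constant factors for every Matérn kernel, and up to lower-order factors for the Gaussian and rational quadratic kernels. This covers all the radial kernels that Singh et al. test. In each case the optimal ratio is attained by the relevance rule of KITE, unmodified.

| Kernel | Best polynomial-time ratio (if P ≠ NP) | Ratio of nearest neighbors |
|---|---|---|
| Matérn, $\nu<1$ (Laplacian: $\nu=\frac12$) | $\Theta(1)$ | $\Theta((\log r)^\nu)$ |
| Matérn, $\nu=1$ | $\Theta(\log(e/\beta))$ | $\Omega(\log(er/\beta))$ |
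| Matérn, $\nu>1$ | $\Theta(\beta^{-(1-1/\nu)})$ | $\Omega((r/\beta)^{1-1/\nu})$ |
| Gaussian, rational quadratic | $\beta^{-1+o(1)}$ | at least $(r/\beta)^{1-o(1)}$ |

We assume nothing about the coherence, separation, rank or distribution of the bank.

The upper bounds use the fact that functions in an RKHS can be multiplied. A greedy run produces a function of controlled norm that equals one at the query and is fairly small on the bank. We raise it to a power, which makes it very small, and then correct it so that it vanishes exactly on the optimal subset. The resulting function certifies that this subset cannot predict much better than greedy. The smoothness of the kernel sets the cost of these operations.

### 1.1 Related Work

**Greedy variance reduction.** The rule we analyze also appears in local Gaussian process regression (Gramacy and Apley, 2015), sparse Cholesky factorization (Huan et al., 2023) and test-time fine-tuning (Hübotter et al., 2025). Das and Kempe (2011), Bian et al. (2017) and Chamon and Ribeiro (2017) bound the reduction in error.

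The closest work is by Mussmann (2026), who bounds the remaining error in Bayesian linear regression. His ratio is $h+1.582$, where the maximum leverage $h$ equals $1/\beta$ in our setting. He also shows that linear dependence on $h$ is necessary for greedy A-optimal design with general features. We borrow his idea of tracking the reciprocal error.

**Sparse regression.** Our problem is sparse ridge regression over a kernel dictionary. Das and Kempe (2008) solve subset selection exactly for exponentially decaying covariances on a line. Yi and Li (2026) give guarantees for low-rank designs. For general dictionaries, hardness is known from set cover (Foster et al., 2015) and from small-set expansion (Lin et al., 2026). Our reduction also starts from set cover, but must be realized by a prescribed kernel at a prescribed noise level.

**Nearest neighbors.** The screening effect (Stein, 2002) and rates for nearest-neighbor Gaussian processes (Allison et al., 2026) concern fixed dimension and regular or random designs. We know of no earlier constant-factor guarantee for the Laplacian kernel that is uniform in the dimension, the design and the noise.

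## 2 Problem Formulation

The bank $\mathcal X$ consists of $n$ examples with embeddings in $\mathbb R^d$. Different examples may share an embedding. We are given a query $z$, a budget $1\le r\le n$ and a regularizer $0<\beta\le1$. Let $k$ be a kernel with $k(x,x)=1$, feature map $\phi$ and RKHS norm $\|\cdot\|$. The error of a subset $\mathcal S\subseteq\mathcal X$ is

$$
v(\mathcal S)=\min_{w\in\mathbb R^{\mathcal S}}\Big\{\Big\|\phi(z)-\sum_{x\in\mathcal S}w_x\phi(x)\Big\|^2+\beta\|w\|_2^2\Big\}=k_{\mathcal S}(z,z), \tag{1}
$$

where $k_{\mathcal S}(x,y)=k(x,y)-\mathbf k_{\mathcal S}(x)^\top(\mathbf K_{\mathcal S}+\beta \mathbf I)^{-1}\mathbf k_{\mathcal S}(y)$. Here $\mathbf K_{\mathcal S}$ is the Gram matrix of $\mathcal S$, and $\mathbf k_{\mathcal S}(x)=(k(x,y))_{y\in\mathcal S}$.

If the responses have independent noise of variance $\beta$, then $v(\mathcal S)$ is exactly the worst-case mean squared error of kernel ridge regression at $z$ over the unit ball of the RKHS. It is also the Gaussian process posterior variance. The objective of Singh et al. is $-v(\mathcal S)/\beta$.

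Let $\mathrm{OPT}=\min_{|\mathcal S|\le r}v(\mathcal S)$. A retriever has *ratio* $\alpha$ if it always returns at most $r$ examples with error at most $\alpha\cdot\mathrm{OPT}$.

By *greedy* we mean KITE with diversity weight $\lambda=0$. Starting from $\mathcal S=\emptyset$, it adds a maximizer of

$$
\frac{k_{\mathcal S}(z,x)^2}{\beta+k_{\mathcal S}(x,x)}=v(\mathcal S)-v(\mathcal S\cup\{x\}),\qquad x\in\mathcal X\setminus\mathcal S, \tag{2}
$$

with ties broken arbitrarily. Its output after $r$ steps is $\hat{\mathcal S}$.

By Schoenberg (1938), the continuous normalized radial kernels that are valid in every dimension are

$$
k(x,y)=\int e^{-t\|x-y\|_2^2}\,d\mu(t),
$$

where $\mu$ is a probability measure on $[0,\infty)$.

**Definition 1 (Order).** The kernel has *order* $\nu>0$ if, on $[1,\infty)$, the measure $\mu$ has a density between two positive multiples of $t^{-1-\nu}$.

The Matérn kernel of smoothness $\nu$ has density proportional to $t^{-1-\nu}e^{-a/t}$ for some $a>0$, so it has order $\nu$. The Laplacian kernel $e^{-\|x-y\|_2}$ is the case $\nu=\frac12$. For $\sigma\ge1$, define

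$$
R_\nu(\beta)=\begin{cases}1&\nu<1,\\ \log(e/\beta)&\nu=1,\\ \beta^{-(1-1/\nu)}&\nu>1,\end{cases}
\qquad
\Psi(\sigma)=\begin{cases}\sigma&\nu<1,\\ \sigma\log(e\sigma)&\nu=1,\\ \sigma^\nu&\nu>1.\end{cases}
$$

Unless stated otherwise, $k$ has order $\nu$. The constants $c,C>0$ may change from line to line and **depend only on $\mu$ and $\nu$**. For Matérn kernels they can be taken to depend only on $\nu$, because the length-scale can be absorbed into the inputs.

## 3 Algorithm Analysis

### 3.1 Problem Reformulation

Lower bounds on the error come from the dual form of (1), derived in Appendix A.1:

$$
\frac1{v(\mathcal S)}=\min_{f(z)=1}\Big\{\|f\|^2+\frac1\beta\sum_{x\in\mathcal S}f(x)^2\Big\}. \tag{3}
$$

A greedy run supplies a test function. Write $D(x)=1-k(x,z)$.

**Lemma 1 (Greedy certificate).** Let $p=1/v(\hat{\mathcal S})$. There are a set $\mathcal S'\subseteq\hat{\mathcal S}$ and a function $f$ with $f(z)=1$ such that

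$$
\|f\|^2+\frac1\beta\sum_{x\in\mathcal S'}f(x)^2\le p,\qquad f(x)^2\le\frac pr\big(\beta+2D(x)\big)\quad\text{for }x\in\mathcal X\setminus\mathcal S'.
$$

The lemma holds for every radial kernel. Inserting $f$ into (3) for an optimal subset gives the ratio $2+2/\beta$, which has the order of Mussmann's bound. The loss arises because (3) charges the small values of $f$ at the rate $1/\beta$. We will construct a better test function.

### 3.2 Amplifying the Certificate

For a kernel $K$ with $K(x,x)=1$, let $\|\cdot\|_K$ be its RKHS norm. For $s\ge0$, define the kernel

$$
K^{[s]}=e^{-s(1-K)}=\mathbb E\,K^{\mathrm{Poisson}(s)}.
$$

All products and powers of kernels are pointwise. Damped powers of a certificate have small norm in these kernels.

**Lemma 2 (Powers).** If $f(z)=1$, $s>0$ and $\ell\ge0$ is an integer, then

$$
\|f^\ell e^{-sD}\|_{k^{[s]}}^2\le\sum_{j=0}^{\ell}\binom\ell j^2j!\Big(\frac{\|f\|^2}{s}\Big)^j\le e^{\ell^2\|f\|^2/s}.
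$$

The next lemma brings such functions back to the RKHS of $k$. It is the only step of the construction that uses Definition 1.

**Lemma 3 (Transfer).** There is an integer $B\ge1$, depending only on $\nu$, with the following property. For $\sigma\ge1$, let

$$
T=\Psi(\sigma)^{1/\nu},\qquad u_\sigma(x)=\frac1T\int_T^{2T}e^{-t\|x-z\|_2^2}\,dt.
$$

If $\Lambda\ge0$ is a random variable and $K=\mathbb E\,k^{[\Lambda\sigma]}$, then every $F$ in the RKHS of $K$ satisfies

$$
\|u_\sigma F\|^2\le C\,\Psi(\sigma)\,\mathbb E[(1+\Lambda)^B]\,\|F\|_K^2.
$$

As $\beta\to0$, any nonzero value on the optimal subset becomes too expensive. We must remove these values exactly, although the Gram matrix may be arbitrarily ill-conditioned.

**Lemma 4 (Interpolation without separation).** Let $K$ be any kernel with $K(x,x)=1$, and let $F$ belong to its RKHS. For every finite set $\mathcal A$ and every $\tau>0$, there is a function $I$ that equals $F$ on $\mathcal A$ and satisfies

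$$
\|I\|_{K^{[\tau]}}^2\le\sum_{x\in\mathcal A}F(x)^2+\frac{|\mathcal A|^2}{\tau}\|F\|_K^2.
$$

Together these lemmas give our main tool.

**Proposition 1 (Amplification).** Let $p\ge1$ and $q\ge2$, and let $\ell\ge1$ be an integer. Suppose that $f(z)=1$ and $\|f\|^2\le p$. Let $\mathcal A=\mathcal A_1\cup\mathcal A_2$ have at most $q^\ell$ elements, with

$$
\sum_{x\in\mathcal A_1}f(x)^2\le\beta p,\qquad f(x)^2e^{-2pD(x)}\le\frac1q\quad\text{for }x\in\mathcal A_2.
$$

Then $1/v(\mathcal A)\le C\,\Psi(\ell^2p)$.

### 3.3 Greedy Algorithm

**Theorem 1 (Greedy performance).** For a kernel of order $\nu$, and for every dimension, bank, query, budget and $\beta\in(0,1]$,

$$
v(\hat{\mathcal S})\le C\,R_\nu(\beta)\cdot\mathrm{OPT}.
$$

In particular, for the Laplacian kernel the ratio of greedy is bounded by an absolute constant.

Proposition 1 depends only logarithmically on the size of the competing set. For rough kernels, greedy therefore competes with the whole bank.

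**Theorem 2 (Competing with the whole bank).** Let $\nu<1$. For every $q\in[2,2r]$,

$$
v(\hat{\mathcal S})\le C\Big(1+\frac{\log n}{\log q}\Big)^2v(\mathcal X)+\frac{4q\beta}{r}.
$$

In particular, if $r\ge n^\varepsilon$ with $0<\varepsilon\le1$, then $v(\hat{\mathcal S})\le C\varepsilon^{-2}v(\mathcal X)+8\beta/\sqrt r$.

Some additive term is necessary. Taking $f=k(\cdot,z)$ in (3) shows that any $r$ examples have error at least $\beta/(\beta+r)$.

## 4 Comparison with Other Retrievers

**Polynomial-time retrievers.** For $\nu<1$, Theorem 1 is trivially optimal up to a constant. The same is true, less trivially, for every other order.

**Theorem 3 (Matching hardness).** Let $k$ have order $\nu\ge1$. There is $c>0$ such that, for every fixed $\beta\in(0,1]$, no polynomial-time retriever has ratio $c\,R_\nu(\beta)$ unless P = NP.

With a smooth kernel, a few examples along a line reveal a directional derivative. Choosing which derivatives to measure then encodes set cover.

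**Nearest neighbors and pre-filtering.** For large banks, Singh et al. suggest first keeping only the $N$ nearest neighbors of the query. They leave open how the approximation quality depends on $N$. For rough kernels, the order of the worst-case loss turns out not to depend on $N$ at all.

**Theorem 4 (Nearest neighbors).** Let $r\ge2$ and $\beta\in(0,1]$.

1. If $\nu<1$, the $r$ nearest neighbors have error at most $C(\log r)^\nu\,\mathrm{OPT}$.
2. If $\nu<1$, then for every $N\ge r$ there is an instance in which any $r$ of the $N$ nearest neighbors have error at least $c(\log r)^\nu\,\mathrm{OPT}$.
3. If $\nu\ge1$, part 2 holds with $R_\nu(\beta/r)$ in place of $(\log r)^\nu$.

By Theorem 1 and parts 1 and 2, pre-filtering followed by greedy has worst-case ratio $\Theta((\log r)^\nu)$ for every $N\ge r$ when $\nu<1$.

**Gaussian and rational quadratic kernels.** For $\nu>1$, the proofs of Theorem 3 and Theorem 4(3) use only that $\mu$ is not concentrated at zero and that $\mu((t,\infty))\le Ct^{-\nu}$. For these two kernels $\mu$ is a point mass or a Gamma law, so both results hold with every $\nu>1$. Together with the upper bound $2+2/\beta$, this shows that their optimal ratio is $\beta^{-1+o(1)}$ as $\beta\to0$.

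## 5 Conclusion

The kernel determines how well exemplars can be selected efficiently. Below smoothness one, greedy selection loses only a constant factor, in any dimension and at any noise level. From smoothness one onward, a noise-dependent loss is unavoidable unless P = NP, and greedy incurs the least possible loss up to a constant.

## Limitations

Our results concern the kernel model (1) and make no claim about the accuracy of a particular language model. A small ratio for a kernel also does not mean that the kernel fits a given task. The constants are not optimized, so $2+2/\beta$ may be the better bound at moderate $\beta$. We do not know whether the exponent $2$ in Theorem 2 is optimal.

The guarantees are for $\lambda=0$, and they fail if KITE's diversity bonus $\lambda\log(\beta+k_{\mathcal S}(x,x))$ is added with a fixed $\lambda>0$. For a Matérn kernel, take $r$ copies of $z$ and $r$ points very far from $z$ and from each other. As copies are selected, the score of another copy tends to $\lambda\log\beta$, while a remote point scores nearly $\lambda\log(1+\beta)$. Only boundedly many copies are chosen, so the ratio grows linearly in $r$.

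## References

- R. Allison, T. Maciazek, A. Stephenson. 2026. The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.
- N. Aronszajn. 1950. Theory of reproducing kernels. *Trans. AMS* 68.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *JACM* 45.
- A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. 2017. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*.
- L. Chamon, A. Ribeiro. 2017. Approximate supermodularity bounds for experimental design. *NeurIPS*.
- A. Das, D. Kempe. 2008. Algorithms for subset selection in linear regression. *STOC*.
- A. Das, D. Kempe. 2011. Submodular meets spectral. *ICML*.
- U. Feige. 1998. A threshold of ln n for approximating set cover. *JACM* 45.
- D. Foster, H. Karloff, J. Thaler. 2015. Variable selection is hard. *COLT*.
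- R. Gramacy, D. Apley. 2015. Local Gaussian process approximation for large computer experiments. *JCGS* 24.
- P. Henrici. 1962. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. *Numer. Math.* 4.
- S. Huan, J. Guinness, M. Katzfuss, H. Owhadi, F. Schäfer. 2023. Sparse inverse Cholesky factorization of dense kernel matrices by greedy conditional selection. arXiv:2307.11648.
- J. Hübotter, S. Bongni, I. Hakimi, A. Krause. 2025. Efficiently learning at test-time: Active fine-tuning of LLMs. *ICLR*.
- H. Lin, V. Mirrokni, D. Woodruff. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.
- J. Liu, D. Shen, Y. Zhang, B. Dolan, L. Carin, W. Chen. 2022. What makes good in-context examples for GPT-3? *DeeLIO*.
- C. Lund, M. Yannakakis. 1994. On the hardness of approximating minimization problems. *JACM* 41.
- S. Mussmann. 2026. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
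- S. Nagaev. 1979. Large deviations of sums of independent random variables. *Ann. Probab.* 7.
- R. Raz. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27.
- I. Schoenberg. 1938. Metric spaces and completely monotone functions. *Ann. Math.* 39.
- V. Singh, S. S. Ghosal, K. N. Joshua, S. Pal, S. Ray Chowdhury. 2025. KITE: Kernelized and information theoretic exemplars for in-context learning. arXiv:2509.15676.
- M. Stein. 2002. The screening effect in kriging. *Ann. Statist.* 30.
- J. Vybíral. 2020. A variant of Schur's product theorem and its applications. *Adv. Math.* 368.
- S. Yi, Y. Li. 2026. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.

## A Theoretical Proofs and Results

### A.1 Kernel Facts

We use three standard facts (Aronszajn, 1950).

- **(K1)** If $K(x,y)=\langle\psi(x),\psi(y)\rangle$, then $\|\langle g,\psi(\cdot)\rangle\|_K\le\|g\|$. If $K(x,x)=1$, then $|F(x)|\le\|F\|_K$.
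- **(K2)** $\|FG\|_{KK'}\le\|F\|_K\|G\|_{K'}$.
- **(K3)** If $K\preceq aK'$, meaning that $aK'-K$ is positive semidefinite, then $\|F\|_{K'}^2\le a\|F\|_K^2$.

Let $V_{\mathcal S}=\beta \mathbf I+\sum_{x\in\mathcal S}\phi(x)\phi(x)^\top$. The Woodbury identity gives $k_{\mathcal S}(x,y)=\beta\langle\phi(x),V_{\mathcal S}^{-1}\phi(y)\rangle$. Hence $k_{\mathcal S}\preceq k$, and $k_{\mathcal S}$ is the reproducing kernel for the squared norm in the braces of (3). Cauchy–Schwarz then proves (3), with minimizer $f_{\mathcal S}=k_{\mathcal S}(\cdot,z)/v(\mathcal S)$.

Define $\Gamma(T)=\int\min(1,t/T)\,d\mu(t)$, and write $\asymp$ for equality up to constant factors. Since $1-e^{-y}\asymp\min(1,y)$,

$$
1-k(x,y)\asymp\Gamma(\|x-y\|_2^{-2}). \tag{4}
$$

For $T\ge1$, integrating the density in Definition 1 gives

$$
\Gamma(T)\asymp\begin{cases}T^{-\nu}&\nu<1,\\ T^{-1}\log(eT)&\nu=1,\\ T^{-1}&\nu>1.\end{cases} \tag{5}
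$$

The lower bound for $\nu>1$ needs no density, because $\Gamma(T)\ge\Gamma(1)/T$.

### A.2 Proof of Lemma 1

Fix $\mathcal S$ and $x\notin\mathcal S$. Put $v=v(\mathcal S)$ and $a=k_{\mathcal S}(z,x)$. By (2),

$$
\frac1{v(\mathcal S\cup\{x\})}-\frac1v=\frac{f_{\mathcal S}(x)^2}{\beta+k_{\mathcal S}(x,x)-a^2/v}\ge\frac{f_{\mathcal S}(x)^2}{\beta+2D(x)}.
$$

The inequality holds because $k_{\mathcal S}(x,x)-a^2/v\le k_{\mathcal S}(x,x)-2a+v\le2D(x)$, where the last step uses $k_{\mathcal S}\preceq k$.

Greedy maximizes the left side over $x$, and its $r$ increments sum to $p-1$. So at some intermediate set $\mathcal S'$, the increment of every available $x$ is at most $p/r$. Take $f=f_{\mathcal S'}$. This gives the second claim. The first follows from (3) and $1/v(\mathcal S')\le p$. ∎

### A.3 Proof of Lemma 2

Let $\xi(x)=\phi(x)-\phi(z)$. Then $f(x)=1+\langle f,\xi(x)\rangle$ and $1-k(x,y)=D(x)+D(y)-\langle\xi(x),\xi(y)\rangle$. Thus $k^{[s]}$ has the feature map

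$$
\psi(x)=e^{-sD(x)}\Big(\sqrt{s^j/j!}\;\xi(x)^{\otimes j}\Big)_{j\ge0}.
$$

By the binomial theorem, $f^\ell e^{-sD}=\langle g,\psi(\cdot)\rangle$, where $g_j=\binom\ell j\sqrt{j!/s^j}\,f^{\otimes j}$. Now apply (K1) and $\binom\ell j\le\ell^j/j!$. ∎

### A.4 Proof of Lemma 3

Let $\theta=\min(\nu,\frac12)$ and $B=\lceil(1+\nu)/\theta\rceil$. By the definition of $T$ and (5),

$$
\sigma\le T^\nu,\qquad \sigma\,\Gamma(h)\le C(T/h)^\theta\quad\text{for }h\ge T. \tag{6}
$$

Let $U$ be uniform on $[T,2T]$, and let $K_T(x,y)=\mathbb E\,e^{-U\|x-y\|_2^2}$. Then $u_\sigma=K_T(\cdot,z)$ has $K_T$-norm one. We will show that, for deterministic $\Lambda$,

$$
K_T\,k^{[\Lambda\sigma]}\preceq CT^\nu(1+\Lambda)^B\,k. \tag{7}
$$

Averaging (7) over $\Lambda$ and applying (K2) and (K3) proves the lemma.

Put $s=\Lambda\sigma$. Let $Y$ be the sum of the points of a Poisson process with intensity $s\mu$, independent of $U$, and let $W=Y+U$. The left side of (7) equals $\mathbb E\,e^{-W\|x-y\|_2^2}$. Since $W\ge T\ge1$, it suffices to show that the density of $W$ is at most $CT^\nu(1+\Lambda)^Bt^{-1-\nu}$.

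This density is at most $1/T$ everywhere, which settles the range $t\le4BT$. For the remaining range we use the usual splitting at a large jump (see Nagaev, 1979). Fix $L\ge4BT$ and a Borel set $J\subseteq[L,2L]$. Let $h=L/(2B)\ge2T$.

*Some point exceeds $h$.* By the Mecke formula and the upper bound on the density of $\mu$, the probability that this happens and $W\in J$ is at most

$$
s\int_h^\infty\mathbb P(W+t\in J)\,d\mu(t)\le Csh^{-1-\nu}|J|\le C\Lambda T^\nu L^{-1-\nu}|J|.
$$

*No point exceeds $h$.* Let $Y'$ be the sum of the points in $[0,h]$. In this case $W\in J$ requires both $Y'\ge L-2T\ge Bh$ and $U\in J-Y'$.

Put $a=\mathbb EY'/h\le s\Gamma(h)$. We may assume $a>0$. By convexity, $\mathbb E\,e^{yY'/h}\le\exp(a(e^y-1))$ for $y\ge0$. Markov's inequality with $e^y=1+1/a$ gives $\mathbb P(Y'\ge Bh)\le ea^B$. By (6), this case has probability at most

$$
\frac{|J|}T\,e\,(s\Gamma(h))^B\le C\Lambda^B\,\frac{|J|}T\Big(\frac TL\Big)^{1+\nu}.
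$$

Adding the two cases gives the required density bound. ∎

### A.5 Proof of Lemma 4

The proof uses rank-one matrices as features, as in the squared kernels of Vybíral (2020). It combines this with a bound on departure from normality in the spirit of Henrici (1962).

Let $\xi_1,\dots,\xi_m$ be the distinct $K$-feature vectors of the points of $\mathcal A$, with representatives $x_1,\dots,x_m$. It suffices to interpolate at these representatives. Identify the span of the $\xi_i$ with a Euclidean space $E$, and let $g$ be the projection of $F$ onto $E$. Then $F(x_i)=\langle g,\xi_i\rangle$ and $\|g\|\le\|F\|_K$.

Let $\psi_i\in L^2(E)$ be the unit vector proportional to $y\mapsto e^{-\tau\|y-\xi_i\|^2/2}$. These functions are linearly independent, and

$$
\langle\psi_i,\psi_j\rangle^2=e^{-\tau\|\xi_i-\xi_j\|^2/2}=K^{[\tau]}(x_i,x_j). \tag{8}
$$

On Schwartz functions, consider the operator $M=\langle g,y\rangle+\tau^{-1}\langle g,\nabla\rangle$ and its formal adjoint $M^*=\langle g,y\rangle-\tau^{-1}\langle g,\nabla\rangle$. Direct differentiation gives

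$$
M\psi_i=F(x_i)\psi_i,\qquad MM^*-M^*M=\eta\,\mathrm{Id},\qquad\text{where }\eta=2\|g\|^2/\tau.
$$

Apply Gram–Schmidt to $\psi_1,\dots,\psi_m$ to obtain $e_1,\dots,e_m$, and set $H_{il}=\langle e_i,Me_l\rangle$. The matrix $H$ is upper triangular, with diagonal entries $F(x_i)$.

Column $i$ of $H$ has squared norm $\|Me_i\|^2$. By Bessel's inequality, row $i$ has squared norm at most $\|M^*e_i\|^2=\|Me_i\|^2+\eta$. Comparing the first $j$ rows with the first $j$ columns yields

$$
\sum_{i\le j<l}H_{il}^2\le j\eta.
$$

Every entry above the diagonal occurs in this sum for some $j<m$. Summing over $j$ therefore gives

$$
\|H\|_{\mathrm F}^2\le\sum_iF(x_i)^2+\frac{m^2\|g\|^2}{\tau}.
$$

In the basis $(e_i)$, we have $F(x_i)=\langle H,\psi_i\psi_i^\top\rangle_{\mathrm F}$. By (8) and Cauchy–Schwarz, every $w\in\mathbb R^m$ satisfies

$$
\Big(\sum_iw_iF(x_i)\Big)^2\le\|H\|_{\mathrm F}^2\sum_{i,j}w_iw_jK^{[\tau]}(x_i,x_j).
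$$

Hence the linear functional $K^{[\tau]}(\cdot,x_i)\mapsto F(x_i)$ has norm at most $\|H\|_{\mathrm F}$ on the span of these functions. Its Riesz representative is the required $I$. ∎

### A.6 Proof of Proposition 1

Put $Q=q^\ell\ge2$, $\sigma=\ell^2p$ and $F=f^\ell e^{-\sigma D}$. Then $F(z)=1$, and Lemma 2 gives $\|F\|_{k^{[\sigma]}}^2\le e$. By (K2) and Lemma 3, for every integer $j\ge1$,

$$
\|F^j\|_{k^{[j\sigma]}}^2\le e^j,\qquad\|u_\sigma F^j\|^2\le C(1+j)^Be^j\,\Psi(\sigma). \tag{9}
$$

Apply Lemma 2 with exponents $\ell$ and $\ell-1$, followed by (K1). This gives the pointwise bounds $F^2\le e$ and $F^2\le ef^2$. On $\mathcal A_2$ we also have $F^2\le(f^2e^{-2pD})^\ell\le1/Q$. Note finally that $u_\sigma(z)=1$ and $0<u_\sigma\le1$.

**Case 1: $e\beta p\ge1/Q$.** Take $G=u_\sigma F^2$. Then $G(z)=1$, and

$$
\sum_{x\in\mathcal A}G(x)^2\le e^2\beta p+\frac{|\mathcal A_2|}{Q^2}\le(e^2+e)\beta p.
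$$

By (3) and (9), $1/v(\mathcal A)\le C\Psi(\sigma)+Cp\le C\Psi(\sigma)$.

**Case 2: $e\beta p<1/Q$.** Now $F^2\le1/Q$ on all of $\mathcal A$. Apply Lemma 4 to the function $F^3$, with $K=k^{[3\sigma]}$ and $\tau=e^3Q^4$. We obtain $I$ that equals $F^3$ on $\mathcal A$ and satisfies

$$
\|I\|_{K^{[\tau]}}^2\le Q\cdot Q^{-3}+\frac{Q^2e^3}{\tau}=\frac2{Q^2}\le\frac1Q.
$$

Let $b=4B$. By (K2), $\|I^b\|_{K^{[b\tau]}}^2\le Q^{-4B}$. Moreover, $K^{[b\tau]}=\mathbb E\,k^{[\Lambda\sigma]}$ with $\Lambda=3\cdot\mathrm{Poisson}(b\tau)$, and $\mathbb E(1+\Lambda)^B\le CQ^{4B}$. The two powers of $Q$ cancel in Lemma 3, so

$$
\|u_\sigma I^b\|^2\le C\Psi(\sigma).
$$

Take $G=u_\sigma(F^{3b}-I^b)$. This function vanishes on $\mathcal A$. By the last display and (9), $\|G\|^2\le C\Psi(\sigma)$. By (K1), $G(z)\ge1-Q^{-2B}\ge3/4$. Inserting $G/G(z)$ into (3) completes the proof. ∎

### A.7 Proof of Theorem 1

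Take $p,f,\mathcal S'$ from Lemma 1, and let $\mathcal A$ be an optimal subset. Since $ye^{-y}\le1/e$, for every $s>0$,

$$
f(x)^2e^{-2sD(x)}\le\frac pr\Big(\beta+\frac1{es}\Big)\qquad\text{for }x\in\mathcal X\setminus\mathcal S'. \tag{10}
$$

Choose $\sigma\ge1$ with $\Psi(\sigma)=1/\beta$. The definitions give $\beta\sigma\le1$ and $1/(\beta\sigma)=\Psi(\sigma)/\sigma\le R_\nu(\beta)$.

**Case 1: $p\ge\sigma/8$.** Take $G=u_\sigma fe^{-\sigma D}$, so that $G(z)=1$. Lemma 3 and the first inequality of Lemma 2 give

$$
\|G\|^2\le C\Psi(\sigma)(1+p/\sigma)\le CpR_\nu(\beta).
$$

By Lemma 1, (10) and $|\mathcal A|\le r$,

$$
\frac1\beta\sum_{x\in\mathcal A}G(x)^2\le p+p\Big(1+\frac1{\beta\sigma}\Big)\le3pR_\nu(\beta).
$$

Hence $1/\mathrm{OPT}\le CpR_\nu(\beta)$ by (3).

**Case 2: $p<\sigma/8$.** Then $\beta p<1/8$. With $s=p$, the right side of (10) is at most $(1/8+1/e)/r<1/(2r)$. Apply Proposition 1 with $\mathcal A_1=\mathcal A\cap\mathcal S'$, $\mathcal A_2=\mathcal A\setminus\mathcal S'$, $q=2r$ and $\ell=1$. Since $\Psi(s)/s$ is nondecreasing,

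$$
1/\mathrm{OPT}\le C\Psi(p)\le Cp\,\Psi(\sigma)/\sigma\le CpR_\nu(\beta).\qquad∎
$$

### A.8 Proof of Theorem 2

Keep the notation of A.7. If $\beta p>r/(4q)$, then $v(\hat{\mathcal S})<4q\beta/r$ and we are done.

Otherwise, the right side of (10) with $s=p$ is at most $\frac1{4q}+\frac2{eq}<\frac1q$, where we used $q\le2r$. Apply Proposition 1 with $\mathcal A_1=\mathcal S'$, $\mathcal A_2=\mathcal X\setminus\mathcal S'$ and $\ell=1+\lfloor\log_qn\rfloor$. This gives $1/v(\mathcal X)\le C\ell^2p$, as required. The last claim of the theorem is the case $q=2\sqrt r$. ∎

### A.9 Proof of Theorem 3

We first record a lower bound on the error and a standard gap version of set cover.

**Lemma 5 (Reflection).** If $\mathcal S$ lies in an affine hyperplane at distance at least $a>0$ from $z$, then $v(\mathcal S)\ge c\,\Gamma(a^{-2})$.

*Proof.* Let $z'$ be the mirror image of $z$. The function $(k(\cdot,z)-k(\cdot,z'))/D(z')$ equals one at $z$, vanishes on $\mathcal S$, and has squared norm $2/D(z')$. Apply (3) and (4). ∎

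**Lemma 6 (Gap set cover).** For each integer $\Delta\ge1$ there is $\eta>0$ with the following property. Given nonempty subsets of a universe $\Omega$ and an integer $\kappa$, it is NP-hard to distinguish these two cases:

- **Yes:** some $\kappa$ of the sets partition $\Omega$.
- **No:** any collection of at most $\Delta\kappa$ sets leaves at least $\eta|\Omega|$ elements uncovered.

This remains true if $\kappa$ is required to exceed any given constant.

*Proof.* We use the gadget of Lund and Yannakakis (1994), starting from the label cover theorem (Arora et al., 1998; Raz, 1998; in biregular form, Feige, 1998). That theorem states that, for every $\epsilon>0$, there are finite alphabets $\Sigma_L,\Sigma_R$ for which the following is NP-hard. Given a biregular bipartite graph with maps $\pi_e:\Sigma_L\to\Sigma_R$ on its edges, decide whether some labeling satisfies all edges or every labeling satisfies at most an $\epsilon$ fraction. An edge is satisfied if $\pi_e$ sends its left label to its right label.

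Take $\epsilon=1/(256\Delta^2)$. Cloning all vertices on one side equally often preserves the optimum. So we may assume that the two sides have equal size, that the graph is regular, and that its number of vertices $\kappa$ is large.

Let $\Omega$ consist of the pairs $(e,y)$ with $e$ an edge and $y\in\{0,1\}^{\Sigma_R}$. A left vertex with label $a$ gives the set of pairs with $e$ incident to it and $y_{\pi_e(a)}=1$. A right vertex with label $b$ gives the set of pairs with $e$ incident to it and $y_b=0$. A satisfying labeling then yields a partition.

In the other case, a collection of at most $\Delta\kappa$ sets assigns a list of labels to each vertex. Vertices with more than $8\Delta$ labels touch at most a quarter of the edges. Choosing random labels from the short lists shows that at most a fraction $(8\Delta)^2\epsilon=1/4$ of the edges have two short lists containing a consistent pair. On each remaining edge, at least a $2^{-16\Delta}$ fraction of the vectors $y$ is uncovered. Thus $\eta=2^{-16\Delta-1}$ works. ∎

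**The instance.** Let $m=\lceil\nu\rceil$ and $\delta=\beta^{1/(2\nu)}$, so that $\sqrt\beta\le\delta\le1$. Take an instance of Lemma 6 with $\Delta=2m+1$ and $\kappa\ge1/\beta$. For each set $\Omega_i$, let $a_i=\mathbf 1_{\Omega_i}/\sqrt{|\Omega_i|}\in\mathbb R^\Omega$.

The bank contains $\kappa$ copies of the origin, together with the points $\pm j\delta a_i$ for all $i$ and $1\le j\le m$. Set

$$
z=\sqrt{\beta/|\Omega|}\;\mathbf 1_\Omega,\qquad r=(2m+1)\kappa.
$$

**No case.** Any $r$ examples involve at most $r$ of the sets. If these sets leave at least $\eta|\Omega|$ elements uncovered, the examples are orthogonal to the indicator vector of those elements. They therefore lie in a hyperplane at distance at least $\sqrt{\eta\beta}$ from $z$. By Lemma 5,

$$
v(\mathcal S)\ge c\,\Gamma(1/\beta). \tag{11}
$$

**Yes case.** Number the sets of the partition $1,\dots,\kappa$. The vectors $a_1,\dots,a_\kappa$ are orthonormal, and $z=\sqrt\beta\sum_{i\le\kappa}\alpha_ia_i$ with $\sum_i\alpha_i^2=1$.

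Solving a Vandermonde system gives constants $c_1,\dots,c_m$ such that $P(y)=\sum_jc_j\sin(jy)$ satisfies $|P(y)-y|\le C|y|^{2m+1}$ for all real $y$. In (1), give weight $1/\kappa$ to each copy of the origin. For $i\le\kappa$, give weight $\pm c_j\alpha_i\sqrt\beta/(2\delta)$ to the point $\pm j\delta a_i$. This uses $r$ examples, and

$$
\beta\|w\|_2^2\le\beta/\kappa+C\beta^2\delta^{-2}\le C\beta^2\delta^{-2}.
$$

To bound the other term of (1), draw $t\sim\mu$ and then $\omega\sim\mathcal N(0,2t\mathbf I)$. We have $k(x,y)=\mathbb E\,e^{\mathrm i\langle\omega,x-y\rangle}$, so that term equals $\mathbb E|Z|^2$, where

$$
Z=e^{\mathrm i\langle\omega,z\rangle}-1-\mathrm i\frac{\sqrt\beta}\delta\sum_{i\le\kappa}\alpha_iP(\delta\omega_i),\qquad\omega_i=\langle\omega,a_i\rangle.
$$

Given $t$, the $\omega_i$ are independent and symmetric. Odd functions of different $\omega_i$ are therefore orthogonal. For $t\le\delta^{-2}$, write

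$$
Z=\big(e^{\mathrm i\langle\omega,z\rangle}-1-\mathrm i\langle\omega,z\rangle\big)+\mathrm i\frac{\sqrt\beta}\delta\sum_{i\le\kappa}\alpha_i\big(\delta\omega_i-P(\delta\omega_i)\big).
$$

For $t>\delta^{-2}$, use the original expression, the boundedness of $P$, and $\beta\delta^{-2}\le\min(1,\beta t)$. We obtain

$$
\mathbb E\big[|Z|^2\mid t\big]\le
\begin{cases}C\beta^2t^2+C\beta\delta^{-2}(t\delta^2)^{2m+1}&t\le\delta^{-2},\\ C\min(1,\beta t)&t>\delta^{-2}.\end{cases}
$$

The tail bound $\mu((t,\infty))\le Ct^{-\nu}$, with $1\le\nu<2m+1$, gives

$$
\int_{t\le\delta^{-2}}t^2\,d\mu\le C\delta^{-2},\qquad\int_{t\le\delta^{-2}}(t\delta^2)^{2m+1}d\mu\le C\delta^{2\nu}=C\beta.
$$

It also gives $\int_{t>\delta^{-2}}\min(1,\beta t)\,d\mu\le C\beta^2\delta^{-2}$. For this last bound, replace the minimum by $\beta t$ if $\nu>1$, and by $1$ if $\nu=1$. Altogether,

$$
\mathrm{OPT}\le C\beta^2\delta^{-2}=C\beta^{2-1/\nu}. \tag{12}
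$$

**The gap.** By (5), the ratio of the bounds (11) and (12) is at least $cR_\nu(\beta)$. In the Yes case, a retriever with a smaller ratio returns a subset that violates (11). That subset involves at most $r$ sets, and they cover more than $(1-\eta)|\Omega|$ elements. This property can be checked in polynomial time and is impossible in the No case.

**Precision.** Optimal weights in (1) satisfy $\|w\|_1\le\sqrt{r/\beta}$. Moving every feature vector by at most $\epsilon$ therefore changes $\sqrt{v(\mathcal S)}$ by at most $\epsilon(1+\sqrt{r/\beta})$. By (4) and the tail bound, $\phi$ is Hölder continuous. Rounding the coordinates to logarithmically many bits thus preserves (11) and (12) up to a factor of two. ∎

### A.10 Proof of Theorem 4

**Part 1.** Let $1/p$ be the error of the $r$ nearest neighbors. By (4) and (5), there is a constant $c_0\le1$ such that $D\le1/(4p)$ on the ball around $z$ of radius $\rho=(c_0/p)^{1/(2\nu)}$.

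Let $j$ of the $r$ nearest neighbors lie in this ball. If $j\ge1$, equal weights on these points in (1) give $1/p\le1/(2p)+\beta/j$. So $j\le2\beta p$ in all cases. An optimal subset $\mathcal A$ has at most $j$ points in the ball. Let $\mathcal A_1$ consist of those points, and let $\mathcal A_2$ be the rest.

Put $T=\rho^{-2}\log(2r)$, $\sigma=T^\nu$ and $f=u_\sigma$. Lemma 3 with $\Lambda=0$ and $F=1$ gives $\|f\|^2\le C\sigma$. We also have $\sum_{\mathcal A_1}f^2\le2\beta p$, and $f^2\le e^{-2T\rho^2}\le1/(2r)$ on $\mathcal A_2$. Apply Proposition 1 with $\max(C\sigma,2p)$ in place of $p$, and with $q=2r$ and $\ell=1$. This yields $1/\mathrm{OPT}\le Cp(\log r)^\nu$.

In the remaining parts we may assume that $r$ exceeds any given constant, by decreasing $c$. We take $z=0$.

**Part 2.** Place $N$ points of norm less than one in a hyperplane at distance $1/2$ from the origin. By Lemma 5, every subset of them has error at least $c$.

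Let $m=\lfloor(\log r)/10\rfloor$ and $M=\lfloor r/m\rfloor$. Put $s_j=1+j/m$ for $1\le j\le m$. Add $mM$ mutually orthogonal points, with $M$ of them having squared norm $s_j$ for each $j$. None of these is among the $N$ nearest neighbors. Give each point of squared norm $s_j$ the weight $c_j/M$, where

$$
c_j=\prod_{l\ne j}\frac{s_l}{s_l-s_j},\qquad\sum_j|c_j|\le\sum_j\frac{(2m)^{m-1}}{(j-1)!\,(m-j)!}\le(4e)^m\le r^{1/4}.
$$

Expanding (1) and using orthogonality gives

$$
\mathrm{OPT}\le\int\Phi(t)^2\,d\mu(t)+\frac{1+\beta}M\sum_jc_j^2,\qquad\text{where }\Phi(t)=1-\sum_jc_je^{-ts_j}.
$$

By partial fractions, $\Phi$ is the distribution function of a sum of independent exponential variables with rates $s_1,\dots,s_m$. These rates are at most $2$, so

$$
0\le\Phi(t)\le\mathbb P(\mathrm{Poisson}(2t)\ge m)\le\min(1,2t/m).
$$

Therefore $\mathrm{OPT}\le\Gamma(m/2)+2\sqrt r/M\le C(\log r)^{-\nu}$.

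**Part 3.** Work on the real line. Let $m=\lfloor\nu\rfloor+1$ and $\delta=(\beta/r)^{1/(2\nu)}$. The bank contains $N$ copies of $\delta/2$, and $\lfloor r/m\rfloor$ copies of each of $\delta,2\delta,\dots,m\delta$. By Lemma 5 and (5), every subset of the $N$ nearest neighbors has error at least

$$
c\,\Gamma(\delta^{-2})\ge c\,(\beta/r)\,R_\nu(\beta/r).
$$

Now spread the weight $(-1)^{j+1}\binom mj$ evenly over the copies of $j\delta$. With $\omega$ as in A.9,

$$
\mathrm{OPT}\le\mathbb E|1-e^{\mathrm i\delta\omega}|^{2m}+\frac{C\beta}r\le C\int\min(1,t\delta^2)^m\,d\mu(t)+\frac{C\beta}r\le\frac{C\beta}r.
$$

The last step uses the tail bound on $\mu$ and $m>\nu$. ∎
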